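# The query complexity of learning $k$-term DNF formulas using $K$-term hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q(n,k,K)$ be the number of membership and equivalence queries needed to learn $k$-term DNF formulas on $n$ variables when every hypothesis must be a DNF formula with at most $K$ terms. We determine this number up to a polynomial. For $2\le k\le K\le 2^{\min(k,n)}$,

$$\log Q(n,k,K)=\Theta\left(\log n+\min(k,n)\,\frac{\log k}{\log K}\right).$$

This formula and its proof yield the following.

**(a)** $k$-term DNF is properly learnable with $\mathrm{poly}(n)$ queries if and only if $k=O(\log n)$. This closes the gap between $\log n$ and $\log^{3+\epsilon}n$ left by Hellerstein and Raghavan. **(b)** If hypotheses may have $\mathrm{poly}(n)$ terms, the threshold is $\log^2 n/\log\log n$. **(c)** If a function needs more than $K$ terms, where $k\le K\le 2^k$, then $2^{O(k\log k/\log K)}$ of its values prove that it needs more than $k$. This bound is optimal and does not depend on the number of variables. **(d)** Proper learning of read-thrice DNF requires $2^{\Omega(n)}$ queries.

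All the results are unconditional. The upper bounds concern the number of queries, not the running time.

*Key words:* Exact learning, DNF, Proper learning, Certificates, Autarkies, Query complexity.

## 1 Introduction

An algorithm that learns DNF formulas in Angluin's model of membership and equivalence queries [1] can save queries by using hypotheses larger than its target. We determine how much it can save, for every target size and every hypothesis size.

### 1.1 The trade-off between queries and terms

Suppose the target has $n$ variables and at most $k$ terms, and hypotheses may have $K$ terms. Put

$$N=\min(k,n),\qquad \Lambda=N\,\frac{\log k}{\log K}.$$

Our main result (Theorem 15) is that $\log Q(n,k,K)=\Theta(\log n+\Lambda)$ whenever $2\le k\le K\le 2^N$. The implied constants are absolute. At $K=2^N$ the number of queries is polynomial in $n$ and $k$, so nothing is lost by stopping there.

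### 1.2 Proper learning of $k$-term DNF

Hellerstein and Raghavan [2] asked how large $k$ can be before $k$-term DNF stops being properly learnable with polynomially many queries. They proved learnability for $k=O(\log n)$ and non-learnability for $k=\Omega(\log^{3+\epsilon}n)$.

We show that their positive result is the best possible, even if the learner may use $k^d$ terms for any fixed $d$. Hypotheses with $\mathrm{poly}(n)$ terms do move the threshold, and we locate it in that case too. Figure 1 lists the thresholds.

| Terms allowed in a hypothesis | $\mathrm{poly}(n)$ queries suffice |
|---|---|
| $k$, or $k^d$ for fixed $d$ | if and only if $k=O(\log n)$ |
| $\mathrm{poly}(n)$ | if and only if $k=O(\log^2 n/\log\log n)$ |
| $2^k$ | always |

Fig. 1. Learning $k$-term DNF with DNF hypotheses, for $k$ at most polynomial in $n$

Blum and Rudich [3] and Bshouty [4] gave algorithms that use DNF hypotheses and run in time $\mathrm{poly}(n,2^k)$. Alman, Nadimpalli, Patel, and Servedio [5] reduced the time to $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$, with hypotheses that are threshold functions rather than DNF formulas.

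### 1.3 Learning general DNF

Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [6] and Hegedüs [7] characterized polynomial-query learnability by the existence of small certificates. Whether DNF has such certificates was asked in [6]. The lower bounds in [2] exclude hypotheses with up to about $k^{3/2}$ terms. The case $k=n$ of our theorem excludes every polynomial, and gives the optimal bound of $2^{\Omega(n)}$ queries. The NP-hardness of learning with DNF hypotheses [8,9] concerns running time and does not bound the number of queries.

The closest earlier trade-off is due to Hellerstein, Kletenik, Sellie, and Servedio [10], for equivalence queries *alone*. For polynomial-size targets and $\log K\ge\sqrt{2n\log n}$, they showed that the logarithm of the number of queries is of order $n\log n/\log K$. Their upper bound takes majority votes of consistent formulas, following Bshouty et al. [11], and this method also gives our upper bound when $k\ge n$.

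Our theorem adds two things to theirs. For $k\ge n$, membership queries do not improve the trade-off. For $k<n$, they allow $n$ to be replaced by $k$ in the exponent. The replacement is impossible without membership queries, already for $k=\log n$ [10].

### 1.4 Certificates and test sets

It was shown in [2] that if $f$ has no $k$-term DNF formula, then $2^{O(k)}$ of its values prove this. Our upper bounds rest on a stronger statement (Theorem 8). For every function $f$ and every $k$, at least one of the following holds:

- some $O(k^2)$ values of $f$ prove that it needs more than $k$ terms;
- some $2^{O(k)}$ values of $f$ prove the *exact* lower bound on its DNF size.

In the second case the DNF size may be exponential in $k$, and the number of variables is arbitrary. The main tool is a version of Tarsi's lemma [12] for functions that only resemble $k$-term DNF formulas on small sets of assignments.

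For the lower bounds we keep a device from [2] and Umans [13], namely terms that detect an incorrect computation of a circuit. We combine it with low-density parity-check codes, and with the contrast between sparse and dense assignments that underlies Angluin's approximate fingerprints [14].

### 1.5 Literal occurrences and read-thrice DNF

Superpolynomial lower bounds were proved in [2] for proper learning of read-thrice DNF, and of DNF formulas with $\log^{5+\epsilon}n$ literal occurrences. We raise the first bound to $2^{\Omega(n)}$ and lower the second threshold to $\omega(\log n)$. Both results are optimal.

### 1.6 Organization of the paper

Section 2 fixes notation and states the published results we use. Section 3 proves the upper bounds. Section 4 proves the lower bounds and derives the thresholds.

## 2 Preliminaries

### 2.1 Assignments and DNF formulas

Logarithms are to base 2. An assignment $a$ is *positive* for a Boolean function $f$ if $f(a)=1$, and *negative* otherwise. We write $a_{\neg v}$ for $a$ with the variable $v$ flipped, and $a_{\neg B}$ for $a$ with all variables in the set $B$ flipped. If $\alpha$ is a partial assignment, then $a[\alpha]$ agrees with $\alpha$ on the domain of $\alpha$ and with $a$ elsewhere. The *weight* of a vector is its number of ones.

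A *term* is a conjunction of literals on distinct variables. It *covers* the assignments that satisfy it. A term is an *implicant* of $f$ if it covers only positive assignments, and a *prime* implicant if no proper subset of its literals is an implicant. A *$k$-term DNF formula* is a disjunction of at most $k$ terms. We write $|f|$ for the least number of terms in a DNF formula for $f$, counting the constant 1 as one empty term. A formula is *read-thrice* if no variable occurs in it more than three times.

A variable is *binate* for $f$ if $f$ is neither nondecreasing nor nonincreasing in it. A function with no binate variable is *unate*, and becomes monotone when suitable variables are complemented. The prime implicants of a monotone function correspond to its minimal positive assignments.

### 2.2 Certificates, test sets, random formulas

A formula is *consistent* with $f$ on a set of assignments if it agrees with $f$ throughout the set. A *certificate that $|f|>k$* is a set on which no $k$-term DNF formula is consistent with $f$. Let $\mathrm{cert}(k,K)$ be the least $q$ such that every function with $|f|>K$, on any number of variables, has a certificate of size at most $q$ that $|f|>k$.

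We call $f$ *locally $k$-term* if, on every set of at most $676k^2$ assignments, some $k$-term DNF formula is consistent with $f$. A *test set* for $f$ is a set $X$ such that every DNF formula consistent with $f$ on $X$ has at least $|f|$ terms.

A random formula $D$ *computes $f$ with error $\epsilon$ on $X$* if $\Pr[D(a)\ne f(a)]\le\epsilon$ for each $a\in X$. When $X$ is not mentioned, it is the set of all assignments. In that case the union bound shows that, on any set of fewer than $1/\epsilon$ assignments, some value of $D$ is consistent with $f$.

### 2.3 The learning model

A *membership query* asks for the value of the target on an assignment. An *equivalence query* presents a hypothesis. The answer is "yes" if the hypothesis is equivalent to the target, and otherwise it is an arbitrary assignment on which they differ. We require a learning algorithm to finish by receiving "yes", a convention that costs at most one query.

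$Q(n,k,K)$ is the least worst-case number of queries made by a deterministic algorithm that learns $k$-term DNF formulas on $n$ variables using $K$-term DNF hypotheses. An algorithm is *proper* if its hypotheses lie in the class being learned, and *strongly proper* if they never have more terms than the target.

### 2.4 Basic propositions

**Proposition 1** [15] *Learning a class of VC-dimension $d$ with membership queries and arbitrary equivalence queries requires $\Omega(d)$ queries.*

**Proposition 2** [16] *There is a constant $0<\delta<1$ such that, for every sufficiently large multiple $m$ of 6, there is a linear code in $\{0,1\}^m$ that is defined by $m/2$ parity checks on six coordinates each, and whose nonzero words all have weight at least $\delta m$.*

**Proposition 3** [17] *Every symmetric Boolean function of $m$ variables has a circuit with $O(m)$ gates of fan-in at most two.*

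## 3 Upper bounds for learning $k$-term DNF

Suppose a random $k$-term formula computes $f$ with small error. A majority vote of independent copies then computes $f$ exactly, but the usual union bound runs over $2^n$ assignments. We will show that it need only run over a test set of size $2^{O(k)}$.

### 3.1 Splitting on binate variables

The first lemma combines the divide-and-conquer idea of [4] with the standard certificate for monotone DNF (see [18]).

**Lemma 4** *Let $f$ be locally $k$-term. There is a decision tree of depth at most $k$ such that the restriction of $f$ to each leaf has at most $k$ prime implicants. In particular, $|f|\le k2^k$.*

**PROOF.** Build the tree by querying a binate variable of the current restriction for as long as there is one.

Suppose some path queries $v_1,\dots,v_{k+1}$ and receives answers $b_1,\dots,b_{k+1}$. For each $i$ there is a positive assignment $a_i$ that agrees with the first $i-1$ answers, sets $v_i$ to $1-b_i$, and becomes negative when $v_i$ is flipped. Take a $k$-term formula consistent with $f$ on these $2(k+1)$ assignments. A term covering $a_i$ must require $v_i=1-b_i$, so it covers no $a_j$ with $j>i$. The formula therefore has $k+1$ distinct terms, a contradiction.

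The restriction at a leaf is unate, and we may take it to be monotone. Suppose it has $k+1$ minimal positive assignments. The bitwise AND of any two is negative, and a term covering both also covers their AND. These assignments and their pairwise ANDs form a certificate that $|f|>k$ of size at most $(k+1)(k+2)/2$. This is again a contradiction. $\square$

### 3.2 Autarkies

A partial assignment $\alpha$ is an *autarky* of $f$ if

$$f(a[\alpha])\le f(a)\quad\text{for every assignment } a.$$

The name comes from satisfiability [19], where an autarky is a partial assignment that satisfies every clause it touches. Our definition refers to the function rather than to a formula. The empty assignment is an autarky, and so is the union of two autarkies with disjoint domains.

**Lemma 5** *Let $\alpha$ be an autarky of $f$. Every prime implicant of $f$ that covers $a[\alpha]$ also covers $a$.*

**PROOF.** Let $s$ be such a prime implicant. Delete its literals on the domain of $\alpha$ to obtain $s'$. If $b$ satisfies $s'$, then $b[\alpha]$ satisfies $s$, so $f(b)\ge f(b[\alpha])=1$. Thus $s'$ is an implicant, and $s=s'$ by primality. Clearly $s'$ covers $a$. $\square$

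If $|f|\le k$, the matching argument behind Tarsi's lemma [12] finds a nonempty autarky within any $k+1$ variables. A locally $k$-term function has no single formula to which that argument can be applied. We use a compression argument instead.

**Lemma 6** *Let $f$ be locally $k$-term. Every set $F$ of $13k$ variables contains the domain of a nonempty autarky of $f$.*

**PROOF.** Suppose not. We first attach a set $W_\alpha$ of assignments to each $\alpha\in\{0,1\}^F$.

Let $F_1=F$. While $F_i$ is nonempty, let $\alpha_i$ be the restriction of $\alpha$ to $F_i$. Since $\alpha_i$ is not an autarky, there is a negative assignment $a_i$ such that $a_i[\alpha_i]$ is positive. Choose $a_i$ to minimize the size of

$$B_i=\{v\in F_i: a_i(v)\ne\alpha(v)\}.$$

Then $B_i$ is nonempty, and by minimality $(a_i)_{\neg v}$ is positive for every $v\in B_i$. Set $F_{i+1}=F_i\setminus B_i$.

The sets $B_i$ partition $F$. Let $W_\alpha$ consist of all the $a_i$ and all the $(a_i)_{\neg v}$ with $v\in B_i$. It has at most $26k$ elements.

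The *pattern* of a $k$-term formula is the list of its terms with all literals outside $F$ deleted, padded to length $k$ with empty entries. There are at most $3^{13k^2}<2^{26k^2}$ patterns. Say that a pattern *fits* $\alpha$ if some $k$-term formula with that pattern is consistent with $f$ on $W_\alpha$.

We claim that each pattern fits fewer than $2^{12k}$ assignments $\alpha$. To prove this, we give a short description from which $\alpha$ can be recovered when the pattern is known.

Let $h$ be a formula with the given pattern that is consistent with $f$ on $W_\alpha$. For $v\in B_i$, choose a term $s_v$ of $h$ covering $(a_i)_{\neg v}$. It does not cover $a_i$, so it contains a literal on $v$. Consequently, distinct variables of $B_i$ receive distinct terms. Moreover, all literals of $s_v$ on $F_{i+1}$ agree with $\alpha$.

Call $v\in B_i$ *initial* if $s_v$ was not chosen for any variable in $B_1\cup\dots\cup B_{i-1}$. Distinct initial variables have distinct terms, so there are at most $k$ of them.

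Now consider the following process. Let $Y$ start as the set of initial variables. A term of $h$ is *ready* if it has a variable in $F\setminus Y$ and all its literals on $F\setminus Y$ agree with $\alpha$. While $Y\ne F$, select the first ready term and add its variables in $F$ to $Y$.

A ready term always exists. Take the least $i$ with $B_i\not\subseteq Y$, and take $v\in B_i\setminus Y$. Since $v$ is not initial, $s_v=s_u$ for some $u\in B_j$ with $j<i$. This term mentions $v$, and its literals agree with $\alpha$ on $F_{j+1}\supseteq F_i\supseteq F\setminus Y$. So it is ready.

Let $c_\ell$ be the number of variables added to $Y$ when the $\ell$th term is selected, and let $c_\ell=0$ if it is never selected. Then $c_1+\dots+c_k\le13k$. The description of $\alpha$ consists of the initial variables, their values, and $c_1,\dots,c_k$.

We can replay the process from the description and the pattern. At any step, call the $\ell$th term a *candidate* if $c_\ell>0$ and the term has exactly $c_\ell$ variables in $F\setminus Y$. The term selected at this step is a candidate. Conversely, a candidate has not been selected before, so it is selected now or later. At that time it still has $c_\ell$ variables in $F\setminus Y$. Since $Y$ only grows, they are the same variables as now, and hence the candidate is ready now. It follows that the selected term is the first candidate. Its literals give the values of $\alpha$ on the variables being added. Thus all of $\alpha$ is recovered.

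The number of descriptions is at most

$$\left(\sum_{i=0}^{k}\binom{13k}{i}2^i\right)\binom{14k}{k}\le(26e)^k(14e)^k<2^{12k},$$

which proves the claim.

Finally, take any sequence of $26k$ elements of $\{0,1\}^F$. The union of their sets $W_\alpha$ has at most $676k^2$ elements. Since $f$ is locally $k$-term, a single pattern fits the whole sequence. By the claim, the number of sequences is less than

$$2^{26k^2}\,(2^{12k})^{26k}=2^{338k^2}.$$

But there are exactly $(2^{13k})^{26k}=2^{338k^2}$ sequences, a contradiction. $\square$

### 3.3 Test sets whose size is independent of $n$

We first use autarkies to select the positive assignments of the test set.

**Lemma 7** *Let $f$ be locally $k$-term. There is a set $P$ of at most $k2^{14k}$ positive assignments, and for each $p\in P$ an autarky $\beta_p$ that $p$ extends, with the following properties. Let $U_p$ be the set of variables outside the domain of $\beta_p$. Call $G\subseteq U_p$ **free at $p$** if $f(p_{\neg B})=1$ for all $B\subseteq G$.*

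*(1) Any collection of prime implicants that covers $P$ covers every positive assignment.*

*(2) For each $p\in P$ there are at most $k$ sets, each containing at most $14k$ variables, such that every set free at $p$ lies within one of them.*

**PROOF.** By Lemma 4, $f$ has a DNF formula with at most $k2^k$ terms. For each term $s$ of this formula, choose an autarky $\alpha_s$ whose domain avoids the variables of $s$ and is as large as possible. By Lemma 6, fewer than $13k$ variables lie outside both $s$ and this domain. Let $P_0$ consist of the assignments that satisfy some $s$ and extend the corresponding $\alpha_s$. Then $|P_0|\le k2^{14k}$.

For each $b\in P_0$, choose an autarky $\beta$ with the largest possible domain subject to $f(b[\beta])=1$.  Put $p=b[\beta]$ into $P$ and let $\beta_p=\beta$. If the same $p$ arises more than once, keep one choice.

For (1), let $a$ be positive and let $s$ cover it. Then $b=a[\alpha_s]$ belongs to $P_0$. By two applications of Lemma 5, a prime implicant covering the corresponding $b[\beta]\in P$ covers $b$, and hence covers $a$.

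For (2), note first that a set $G$ free at $p$ has fewer than $13k$ elements. Otherwise Lemma 6 gives a nonempty autarky $\gamma$ with domain in $G$. Since $p[\gamma]$ is positive, $\beta_p\cup\gamma$ would contradict the choice of $\beta_p$.

Let $Z$ be the set of variables queried on the path of $p$ in the tree of Lemma 4, and let $g$ be the restriction of $f$ to that leaf. For each prime implicant $s$ of $g$ that covers $p$, let $G_s$ be the set of variables in $U_p$ that occur neither in $Z$ nor in $s$. There are at most $k$ such sets. Each is free at $p$, so $|Z\cup G_s|\le14k$.

Now let $G$ be any set free at $p$. The literals of $p$ outside $G\cup Z$ form an implicant of $g$. Some subset of them is a prime implicant $s$, and then $G\subseteq Z\cup G_s$. $\square$

For $p\in P$, let $R_p$ be the set of $v\in U_p$ such that $p_{\neg v}$ is positive. By part (2), $|R_p|\le14k^2$, and at most $k2^{14k}$ sets are free at $p$.

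**Theorem 8** *Every locally $k$-term function has a test set of size at most $2^{32k}$.*

**PROOF.** Let $X$ consist of $P$ together with the following negative assignments.

(i) For each $p\in P$, and each minimal non-free set $B\subseteq U_p$ with $|B|\ge2$, include $p_{\neg B}$. It is negative by the minimality of $B$.

(ii) For each pair $p,p'\in P$ that differ somewhere in $U_p\setminus R_p$, choose one such variable $v$ and include $p_{\neg v}$.

A set $B$ in (i) is a free set together with one element of $R_p$. Hence

$$|X|\le k2^{14k}\left(1+14k^32^{14k}+k2^{14k}\right)\le(2k)^42^{28k}\le2^{32k}.$$

Let $h$ be any DNF formula consistent with $f$ on $X$. Consider a term $s$ of $h$ that covers some $p\in P$. Let $s'$ be the conjunction of the literals on $U_p$ that are satisfied by all members of $P$ covered by $s$. Let $G$ be the set of variables in $U_p$ missing from $s'$. No variable of $G$ occurs in $s$, so $s$ covers $p_{\neg B}$ for every $B\subseteq G$.

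We have $G\subseteq R_p$. Otherwise $s$ covers some $p'\in P$ that differs from $p$ in $U_p\setminus R_p$, and then $s$ covers the negative assignment chosen for this pair in (ii). Thus a minimal non-free subset of $G$ would have at least two elements, and $s$ would cover an assignment from (i). It follows that $G$ is free at $p$.

If $a$ satisfies $s'$, then $a[\beta_p]$ differs from $p$ only within $G$. Therefore $f(a)\ge f(a[\beta_p])=1$, and $s'$ is an implicant of $f$. Replace $s$ by a prime implicant formed from a subset of the literals of $s'$.

Do this for every term of $h$ that covers a member of $P$, and discard the other terms. The resulting prime implicants cover $P$, so by Lemma 7(1) their disjunction is $f$. Hence $h$ has at least $|f|$ terms. $\square$

### 3.4 The learning algorithm

The next lemma is the majority argument of [10,11], applied to a test set.

**Lemma 9** *Let $2\le k\le K\le2^N$, let $\Lambda=N\log k/\log K$, and let $\epsilon=2^{-130\Lambda}$. Suppose $f$ has a test set $X$ of size at most $2^{32N}$, and a random $k$-term DNF formula computes $f$ with error $\epsilon$ on $X$. Then $|f|\le K$.*

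**PROOF.** Note that $\Lambda\ge\log k\ge1$. Let $r$ be the largest integer with $4^{r-1}k^r\le K$. Then $r\ge1$ and $K<4^rk^{r+1}\le k^{4r}$, so $\Lambda r\ge N/4$.

Take the majority of $2r-1$ independent copies of the random formula. The probability that it is wrong on a given element of $X$ is at most

$$\binom{2r-1}{r}\epsilon^r<(4\epsilon)^r\le2^{-128\Lambda r}\le2^{-32N}.$$

Thus some such majority is consistent with $f$ on $X$. Multiplying out gives a DNF formula with at most $\binom{2r-1}{r}k^r\le4^{r-1}k^r\le K$ terms. Since $X$ is a test set, $|f|\le K$. $\square$

**Theorem 10** *Let $N=\min(k,n)$ and $2\le k\le K\le2^N$. Then $Q(n,k,K)\le n2^{132\Lambda}$, where $\Lambda=N\log k/\log K$.*

**PROOF.** We use a form of the halving algorithm, as in [6,7]. Put $\epsilon=2^{-130\Lambda}$. Maintain the set $\mathcal V$ of $k$-term formulas consistent with the answers received so far. Initially $|\mathcal V|\le(3^n+1)^k\le4^{nk}$.

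If there is an assignment on which each of the two values is taken by more than an $\epsilon$ fraction of $\mathcal V$, ask a membership query on it.

Otherwise, let $g$ be the pointwise majority of $\mathcal V$. A uniformly random member of $\mathcal V$ computes $g$ with error $\epsilon$. Since $676k^2\epsilon<1$, the function $g$ is locally $k$-term. It has a test set of size at most $2^{32k}$ by Theorem 8, and no test set has more than $2^n$ elements. Lemma 9 therefore gives $|g|\le K$. Ask an equivalence query with a $K$-term formula for $g$.

Every answer other than "yes" removes at least an $\epsilon$ fraction of $\mathcal V$, and the target is never removed. The number of queries is at most

$$1+\epsilon^{-1}nk\ln4\le 2nk/\epsilon\le n2^{132\Lambda}.\qquad\square$$

### 3.5 Certificates whose size is independent of $n$

Converting this algorithm into certificates by the method of [6] would leave a factor of $n$ in their size. The structure found in Section 3.3 lets us remove it.

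**Theorem 11** *For $2\le k\le K\le2^k$, $\mathrm{cert}(k,K)\le2^{O(k\log k/\log K)}$.*

**PROOF.** Put $\Lambda=k\log k/\log K$, $\epsilon=2^{-130\Lambda}$, and $q=\lceil30k^3/\epsilon\rceil$. Then $2q^2=2^{O(\Lambda)}$. Suppose $f$ has no certificate of size at most $2q^2$ that $|f|>k$. We show that $|f|\le K$.

The function $f$ is locally $k$-term. Let $P$, $\beta_p$, $U_p$, $R_p$, and $X$ be as in Section 3.3. Call a term *standard* if, for some $p\in P$, it is obtained from the literals of $p$ on $U_p$ by deleting some of those on $R_p$. Let $\mathcal H$ be the set of disjunctions of at most $k$ standard terms. Then

$$|\mathcal H|\le\left(k2^{14k}2^{14k^2}+1\right)^k\le2^{30k^3}.$$

We claim that, on each $Y\subseteq X$ with $|Y|\le q$, some member of $\mathcal H$ is consistent with $f$. Enlarge $Y$ as follows, for every $p\in Y\cap P$ and every $a\in Y$.

- If $a$ is negative, add $a[\beta_p]$.
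- If $a$ is positive and differs from $p$ in $U_p\setminus R_p$, add $p_{\neg v}$ for one such variable $v$.

All added assignments are negative. The enlarged set has at most $2q^2$ elements, so some $k$-term formula $h$ is consistent with $f$ on it.

For each term $s$ of $h$ that covers some $p\in Y\cap P$, let $s'$ be the conjunction of the literals on $U_p$ satisfied by all members of $Y\cap P$ that $s$ covers. As in Theorem 8, the assignments of the second kind ensure that $s'$ is standard. If $s'$ covered a negative $a\in Y$, then $s$ would cover $a[\beta_p]$, which is impossible. The disjunction of the terms $s'$ proves the claim.

Now start with $Y=\emptyset$, and let $\mathcal H_Y$ be the set of members of $\mathcal H$ consistent with $f$ on $Y$. While more than an $\epsilon$ fraction of $\mathcal H_Y$ is wrong on some $a\in X$, add $a$ to $Y$. By the claim, $\mathcal H_Y$ remains nonempty during the first $q$ steps. But $|\mathcal H|(1-\epsilon)^q<1$, so the process stops sooner. At that point a random member of $\mathcal H_Y$ computes $f$ with error $\epsilon$ on $X$. Lemma 9, with $N=k$, gives $|f|\le K$. $\square$

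## 4 Lower bounds for learning DNF

All our lower bounds use the usual adversary argument in the following form.

**Lemma 12** *Suppose a random member of the target class computes $f$ with error $\epsilon$, and no permitted hypothesis represents $f$. Then learning the class requires at least $1/\epsilon$ queries.*

**PROOF.** Answer all queries as if the target were $f$. No equivalence query receives "yes", and each answer concerns one assignment. After fewer than $1/\epsilon$ queries, some member of the class agrees with $f$ on all these assignments. The answers are valid for that target, and the algorithm has not finished. $\square$

### 4.1 A function with large certificates

Let $m$ be a sufficiently large multiple of 6, let $\mathcal C$ be the code of Proposition 2, and let $1\le t\le m/4$. Introduce vectors of variables $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_m)$. By Proposition 3, there is a circuit of size $O(m)$ that tests whether $y$ has weight at most $t$. Introduce a further vector $w$, with one variable for each gate, and let $w(y)$ denote the gate values on input $y$.

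Call $(x,y,w)$ *valid* if

$$w=w(y),\qquad y\text{ has weight at most }t,\qquad x\oplus y\in\mathcal C.$$

Validity is a conjunction of $O(m)$ conditions on at most 12 variables each: one for each gate, one for the output of the circuit, and one for each parity check. Listing the ways to violate these conditions gives a DNF formula $\phi$ that accepts exactly the invalid assignments. Fix a constant $A\ge1$, independent of $m$ and $t$, such that there are at most $Am$ variables and $\phi$ has at most $Am$ literal occurrences. Define

$$f_{m,t}(x,y,w)=\phi(x,y,w)\vee[x=y].$$

On valid assignments, $x$ and $y$ are either equal and sparse, or far apart. Randomly chosen terms can tell these cases apart. A term that is never wrong, however, must inspect half of $x$.

**Lemma 13** *Every DNF formula for $f_{m,t}$ contains at least $2^t$ terms that have at least $m/2$ literals each.*

**PROOF.** Consider the $\binom mt$ positive assignments $(y,y,w(y))$ in which $y$ has weight exactly $t$. Let $s$ be an implicant covering one of them, and let $I$ be the set of indices $i$ such that $s$ mentions $x_i$.

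Suppose $|I|<m/2$. The parity checks, together with the equations $c_i=0$ for $i\in I$, form fewer than $m$ homogeneous linear equations. So they have a nonzero solution $c$. The assignment $(y\oplus c,y,w(y))$ is then negative and satisfies $s$, a contradiction.

Thus $s$ fixes at least $m/2$ coordinates of $x$. Since $t\le m/4$, the number of our assignments that it covers is at most

$$\max_{j\le t}\binom{m/2}{j}=\binom{m/2}{t}\le2^{-t}\binom mt.\qquad\square$$

**Lemma 14** *Let $b\ge1$ be an integer, and put $r=\lceil6t/b\rceil$ and $M=\lceil\sqrt m\rceil4^b$. There is a random DNF formula with at most $Am+M$ terms that computes $f_{m,t}$ with error $M\exp(-\delta m/(2r))$.*

**PROOF.** Take an array with $r$ rows and $2b$ cells in each row. Place each index $i\in\{1,\dots,m\}$ in a uniformly random cell, independently of the others. Let $\rho=\min(r,\lceil\sqrt m\rceil)$. For each of the first $\rho$ rows, and each choice of $b$ cells in that row, form the term

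$$\bigwedge_{i\text{ in the chosen cells}}\overline{x_i}\,\overline{y_i}.$$

There are at most $M$ such terms. Let $D$ be their disjunction with $\phi$. It is always correct on invalid assignments.

*Case 1: The assignment is valid and $x\ne y$.*

Then $x\oplus y$ has weight at least $\delta m$. A given new term mentions each index independently with probability $1/(2r)$, and it is falsified if it mentions an index where $x$ and $y$ differ. It is therefore satisfied with probability at most $\exp(-\delta m/(2r))$. The union bound gives the stated error.

*Case 2: The assignment is valid and $x=y$.*

If one of the first $\rho$ rows receives at most $b$ of the indices where $y$ is 1, then $b$ of its cells receive none, and $D$ is satisfied. So an error requires at least $\rho b$ such indices to fall in those rows. If $\rho b>t$ this is impossible, and in particular it is impossible if $\rho=r$. Otherwise its probability is at most

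$$\binom{t}{\rho b}\left(\frac\rho r\right)^{\rho b}\le\left(\frac{et}{rb}\right)^{\rho b}\le2^{-\rho b}.$$

Here $r>\rho\ge\sqrt m$, so $\rho b\ge m/r$. The error is at most $2^{-m/r}\le\exp(-\delta m/(2r))$. $\square$

### 4.2 The trade-off and the thresholds

We can now prove the main theorem.

**Theorem 15** *The following hold, with absolute implied constants.*

*(1) For $2\le k\le K\le2^{\min(k,n)}$,*

$$\log Q(n,k,K)=\Theta\left(\log n+\min(k,n)\frac{\log k}{\log K}\right).$$

*(2) For $2\le k\le K\le2^k$,*

$$\log\mathrm{cert}(k,K)=\Theta\left(\frac{k\log k}{\log K}\right).$$

**PROOF.** The upper bounds are Theorems 10 and 11. For the lower bounds, let $N=\min(k,n)$ and $\Lambda=N\log k/\log K$.

The class of $k$-term formulas shatters any $k$ assignments, and it also shatters the $n$ assignments of weight one. By Proposition 1, and because $Q(n,k,K)\ge2$,

$$\log Q(n,k,K)=\Omega(\log k+\log n).\tag{$*$}$$

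Let $m$ be the largest multiple of 6 with $Am\le N/2$, and let $t=\lfloor\log K\rfloor+1$. If $N$ is below a suitable absolute constant, or if $t>m/4$, then $\Lambda=O(\log k)$ and $(*)$ proves (1). Assume that neither holds. In particular $m=\Omega(N)$, and we may assume $k\ge256$.

Let $f$ be $f_{m,t}$, with irrelevant variables added to bring their number to $n$. By Lemma 13, $|f|\ge2^t>K$.

Apply Lemma 14 with $b=\lfloor(\log k)/8\rfloor$. Then $M\le k^{3/4}\le k/2$, so the random formula has at most $k$ terms. Also $r=O(\log K/\log k)$, so $m/r=\Omega(\Lambda)$. The error is therefore at most $k2^{-c\Lambda}$ for an absolute constant $c>0$. Lemma 12 gives

$$\log Q(n,k,K)\ge c\Lambda-\log k.$$

Together with $(*)$, this proves (1).

For (2), take $n=k$. Every certificate that $|f|>k$ has more than $k$ elements, which settles the cases in which $\Lambda=O(\log k)$. In the remaining case, the function just constructed has $|f|>K$, and every certificate that $|f|>k$ has at least $2^{c\Lambda}/k$ elements. Multiplying the two bounds gives $\mathrm{cert}(k,K)^2\ge2^{c\Lambda}$. $\square$

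In the next two corollaries, $k=k(n)\ge2$ is bounded by a polynomial in $n$.

**Corollary 1** *Fix $d\ge1$. Then $k$-term DNF can be learned with $\mathrm{poly}(n)$ queries using $k^d$-term hypotheses if and only if $k=O(\log n)$. The same threshold holds for strongly proper learning.*

**PROOF.** For $k=O(\log n)$, a strongly proper algorithm is given in [2]. Conversely, consider large $n$ with $k\ge\log n$. Then $k^d\le2^N$, and Theorem 15 shows that $2^{\Omega(N/d)}$ queries are needed. A polynomial bound forces $N=O(\log n)$, and hence $k=O(\log n)$. Strongly proper algorithms are covered by the case $d=1$. $\square$

**Corollary 2** *$k$-term DNF can be learned with $\mathrm{poly}(n)$ queries using $\mathrm{poly}(n)$-term hypotheses if and only if $k=O(\log^2n/\log\log n)$.*

**PROOF.** The condition on $k$ is equivalent to $k\log k=O(\log^2n)$. Suppose it holds. When $k\le\log n$, use Corollary 1. Otherwise use Theorem 15 with $K=n$, for which $\Lambda=O(\log n)$.

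Conversely, suppose $n^d$ queries and $K=n^d\ge k$ terms suffice. If $K>2^N$, then $N=O(\log n)$. If not, Theorem 15 gives $N\log k=O(\log^2n)$. In either case $N=k$ for large $n$, and the condition holds. $\square$

Taking $k=n$ and $K=n^d$ in Theorem 15 answers the question of [6].

**Corollary 3** *For every fixed $d\ge1$, learning $n$-term DNF with $n^d$-term hypotheses requires $2^{\Omega(n/d)}$ queries. In particular, DNF is not polynomial-query learnable with polynomial-size DNF hypotheses, and it does not have polynomial-size certificates.*

### 4.3 Literal occurrences and read-thrice DNF formulas

When size is measured by literal occurrences, a constant value of $t$ is enough.

**Theorem 16** *For every $d\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $L$ and all $n\ge L/3$. Learning read-thrice DNF formulas with at most $L$ literal occurrences, using DNF hypotheses with at most $dL$ literal occurrences, requires at least $2^{\gamma L}$ queries.*

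**PROOF.** Fix $t$ with $2^t>20Ad$. Let $m$ be the largest multiple of 6 with $9Am\le L$. For large $L$ we have $m\ge L/(10A)$ and $t\le m/4$.

We make $\phi$ read-thrice using the surrogate variables of [2]. Replace a variable $v$ that occurs $j$ times in $\phi$ by copies $v_1,\dots,v_{j+2}$. Use a different copy for each occurrence, which leaves two spare copies. Add the terms

$$v_1\overline{v_2}\vee v_2\overline{v_3}\vee\dots\vee v_{j+2}\overline{v_1},$$

which accept exactly when the copies are not all equal. Call the resulting formula $\phi'$. There are at most $3Am\le L/3$ copies in all. Add irrelevant variables to reach $n$.

Let $f'$ be 1 if the copies of some variable disagree, and otherwise let it be $f_{m,t}$ evaluated on their common values. Identifying the copies and fixing the irrelevant variables turns a DNF formula for $f'$ into one for $f_{m,t}$, without adding literals. By Lemma 13, every DNF formula for $f'$ has at least $2^tm/2>dL$ literal occurrences.

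Now place each index in $\{1,\dots,m\}$ independently and uniformly in one of the sets $I_0,\dots,I_t$, and let

$$D=\phi'\vee\bigvee_{j=0}^{t}\ \bigwedge_{i\in I_j}\overline{x_i}\,\overline{y_i},$$

where the new terms use spare copies. The formula $D$ is read-thrice and has at most $L$ literal occurrences.

It is correct whenever copies disagree or their common values are invalid. On a valid assignment with $x=y$, some $I_j$ contains none of the at most $t$ ones of $y$, so $D$ is again correct. On a valid assignment with $x\ne y$, the argument of Lemma 14 bounds the error by $(t+1)\exp(-\delta m/(t+1))$. This is $2^{-\Omega(L)}$ for fixed $d$, and Lemma 12 completes the proof. $\square$

With $L=3n$ and $d=1$, the theorem shows that proper learning of read-thrice DNF requires $2^{\Omega(n)}$ queries.

It also shows that, for polynomially bounded $L=\omega(\log n)$, formulas with $L$ literal occurrences cannot be properly learned with polynomially many queries. For $L=O(\log n)$ they can. If a function outside the class has more than $L$ relevant variables, $2L+2$ assignments prove this. Otherwise, its truth table on the relevant variables is a certificate of non-membership of size at most $2^L$. Certificates of polynomial size give a polynomial-query proper algorithm by [6,7].

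## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[2] L. Hellerstein, V. Raghavan, Exact learning of DNF formulas using DNF hypotheses, J. Comput. System Sci. 70 (2005) 435–470.

[3] A. Blum, S. Rudich, Fast learning of $k$-term DNF formulas with queries, J. Comput. System Sci. 51 (1995) 367–373.

[4] N. H. Bshouty, Simple learning algorithms using divide and conquer, Computational Complexity 6 (1997) 174–194.

[5] J. Alman, S. Nadimpalli, S. Patel, R. A. Servedio, Faster exact learning of $k$-term DNFs with membership and equivalence queries, arXiv:2507.20336 (2025).

[6] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[7] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, in: Proc. COLT, 1995, pp. 108–117.

[8] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. System Sci. 74 (2008) 16–34.

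[9] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, J. Comput. System Sci. 75 (2009) 13–26.

[10] L. Hellerstein, D. Kletenik, L. Sellie, R. A. Servedio, Tight bounds on proper equivalence query learning of DNF, in: Proc. COLT, 2012. arXiv:1111.1124.

[11] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. System Sci. 52 (1996) 421–433.

[12] R. Aharoni, N. Linial, Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, J. Combin. Theory Ser. A 43 (1986) 196–204.

[13] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proc. FOCS, 1999, pp. 465–474.

[14] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990) 121–150.

[15] W. Maass, G. Turán, Lower bound methods and separation results for on-line learning models, Machine Learning 9 (1992) 107–145.

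[16] R. G. Gallager, Low-Density Parity-Check Codes, MIT Press, 1963, Chapter 2.

[17] D. E. Muller, F. P. Preparata, Bounds to complexities of networks for sorting and for switching, J. ACM 22 (1975) 195–201.

[18] M. Arias, A. Feigelson, R. Khardon, R. A. Servedio, Polynomial certificates for propositional classes, Information and Computation 204 (2006) 816–834.

[19] B. Monien, E. Speckenmeyer, Solving satisfiability in less than $2^n$ steps, Discrete Applied Mathematics 10 (1985) 287–295.
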